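# Estimating the Error of the Best Piecewise Model under Active Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise models on the line include step functions, free-knot splines and univariate ReLU networks. Before paying for the labels needed to fit $k$ pieces, one would like to know, to within $\varepsilon$, the smallest error that $k$ pieces can attain. For unions of intervals, Blum and Hu showed that $\tilde O(\varepsilon^{-6})$ actively chosen labels suffice for every $k$, while the standard lower bound is $\varepsilon^{-2}$. We determine the worst-case label complexity over piecewise families. If the pieces come from a class of dimension $d$, and any two can be joined using $r\ge2$ breakpoints, it is $\tilde\Theta(d\min\{k,r/\varepsilon\}/\varepsilon^2)$. The optimal exponent of $1/\varepsilon$ is therefore three. We then show that the exponent two is unattainable even for ordinary step functions. Under squared loss or multiclass zero-one loss, every adaptive method needs $\Omega(\min\{k,1/\varepsilon\}^{c}/\varepsilon^2)$ labels, for an absolute constant $c>0$.

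## 1 Introduction

Piecewise models are used when a response changes regime along one coordinate. Genomic signals are segmented by step functions, often with rules about which segment may follow which (Hocking et al., 2020). Curves are fitted by splines with free knots, and a one-hidden-layer ReLU network in one variable is a continuous piecewise linear function. Fitting $k$ pieces to accuracy $\varepsilon$ takes on the order of $k/\varepsilon^2$ labels. When labels are costly, it is useful to find out first whether $k$ pieces can fit the data at all.

In this paper the learner draws unlabeled points, requests a few of their labels, and estimates the risk of the best $k$-piece model. Blum & Hu (2018) showed that, for unions of intervals, $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels suffice however large $k$ is. Estimating the risk of one fixed predictor takes $\Theta(\varepsilon^{-2})$ labels, and we know of no lower bound with a larger exponent for any piecewise class. Two questions remain. What is the right exponent? Is evaluating the best of all $k$-piece models harder, beyond logarithmic factors, than evaluating one?

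We first consider arbitrary piecewise families, allowing constraints such as continuity between neighbouring pieces. We prove a lower bound (Theorem 4.1) and give a non-adaptive method that matches it in all parameters up to logarithms (Theorem 4.2). This answers the first question in the worst case over families: the exponent is three. The upper bound holds for any bounded loss and any label noise.

We then answer the second question for plain step functions, with no constraints between pieces. Their exponent is strictly larger than two (Theorem 5.1). We do not determine its exact value, which lies in $(2,3]$.

## 2 Related Work

**Testing Piecewise Functions.** Kearns & Ron (2000) and Balcan et al. (2012) tested unions of intervals with a number of queries independent of $k$. Hanneke & Yang (2018) extended this to general pieces with zero-measure crossings, using $O(d\varepsilon^{-8}\log(1/\varepsilon))$ queries. These testers separate error zero from error $\varepsilon$. Estimating an arbitrary error is the tolerant version of the problem (Parnas et al., 2006).

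**Estimating the Best Achievable Error.** The closest work is Blum & Hu (2018). We use two of their ideas: replacing the distribution by an unlabeled pool, and examining a few windows of the line. Backurs et al. (2020) obtained related guarantees for Lipschitz functions. Kong & Valiant (2018) studied linear models under passive sampling.

**Nested Expectations.** Our estimator uses multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). For expectations nested to a fixed depth, such methods have cost close to $\varepsilon^{-2}$ (Syed & Wang, 2023). We show that step functions can encode nesting of depth $\log(1/\varepsilon)$, and that every level multiplies the cost.

**Lower Bounds for Adaptive Queries.** Codes with large dual distance are a standard source of testing lower bounds (Ben-Sasson et al., 2005). Comparing two priors is the usual approach to nonsmooth functionals (Cai & Low, 2011). Lee & Valiant (2021) bound the information gained from a population of coins one coin at a time. Ben-David & Blais (2020) use information per query to prove composition theorems. Our arguments draw on these ideas, and we prove the versions we need.

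## 3 Problem Setting

Let $(X,Y)\sim P$, where $X$ is real and has no atoms. Fix a loss $\ell$ with values in $[0,1]$ and an indexed family $\mathcal H$ of predictors on $\mathbb R$. Different members may be equal as functions. We assume that the class $\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$ has pseudo-dimension at most $d$, where $d\geq1$, and we make the usual measurability assumptions.

A *transition rule* specifies when $h$ may be followed by $h'$ at location $t$. An *admissible* function $g$ with $|g|=s$ pieces has breakpoints $t_1<\dots<t_{s-1}$ and equals $h_i\in\mathcal H$ on $(t_{i-1},t_i]$, with every transition allowed. Here $t_0=-\infty$ and $t_s=\infty$.

**Definition 3.1.** The family is *$r$-connected* if, for all $h,h'\in\mathcal H$ and every nonempty open interval, some admissible function starts with $h$, ends with $h'$, and has at most $r$ breakpoints, all in that interval.

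Unconstrained families are 1-connected. Splines of degree $p$ are $(p+1)$-connected, since the polynomials $(x-t_i)^p$ at $p+1$ distinct knots span all polynomials of degree at most $p$. In particular, univariate ReLU networks have $r=2$. Our target is
$$\mathrm{OPT}_k=\inf\{\mathbb E\,\ell(g(X),Y): g\text{ admissible},\ |g|\le k\}.$$

**Definition 3.2.** A *$(k,\varepsilon)$-estimator* draws a pool of unlabeled points and requests at most $q$ of their labels. For every $P$, it returns a number within $\varepsilon$ of $\mathrm{OPT}_k$ with probability at least $2/3$.

Our lower bounds hold for a stronger learner, who knows the law of $X$ and may request a fresh label at any point. They rest on the following notion.

**Definition 3.3.** A *source* is an environment that answers queries and is drawn from one of two laws, according to a hidden sign $z\in\{\pm1\}$. Let $z$ be uniform. Suppose a randomized adaptive strategy stops after a bounded random number $\tau$ of queries, and let $\beta=\mathbb E[z\mid\text{transcript}]$. The source has *rate* $\rho$ if $\mathbb E\beta^2\le\rho\,\mathbb E\tau$ for every such strategy.

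Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Warm-Up: Arbitrary Piecewise Families

### 4.1 Lower Bound

**Theorem 4.1.** *Let $d\ge1$, $r\ge2$, $k\ge4$ and $\varepsilon\le1/200$. There is an $r$-connected family of dimension at most $d$ for which every $(k,\varepsilon)$-estimator satisfies*
$$q\ \ge\ c\,\frac{d\,\min\{k,r/\varepsilon\}}{\varepsilon^2}.$$

In the construction, the transition rule forces consecutive pieces to spell out a codeword. Changing codewords wastes $r-1$ pieces. Over a stretch of about $r/\varepsilon$ pieces, a signal of size $\varepsilon$ cannot pay for this waste. The learner must therefore read a constant fraction of such a stretch. See Appendix B for the proof.

### 4.2 Multilevel Approach and Upper Bound

The lower bound suggests examining windows that hold about $r/\varepsilon$ pieces. To treat windows separately, we replace the budget $k$ by a price per piece. Let $V_s=\lceil Cds\log(2s)\rceil$. For a labeled sample $A$ and a price $p$, define
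$$\phi_p(A)=\inf_{g\text{ admissible}}\{\text{average loss of }g\text{ on }A+p|g|\}.$$
Estimating many windows precisely would be too expensive. We instead estimate many windows coarsely and correct the bias using a few precise estimates. We may assume that $1/\varepsilon$ is an integer.

**Algorithm 1: Windowed Multilevel Estimation**

1. If $k<2r/\varepsilon$, label $CV_k/\varepsilon^2$ random points and return the infimum of the empirical loss over admissible functions with at most $k$ pieces.
2. Otherwise, draw and sort a pool whose size $N$ is the least power of two above $CV_k/\varepsilon^2$. Set $V=V_{1+\lceil2r/\varepsilon\rceil}$ and $I=\lceil2\log_2(1/\varepsilon)\rceil$.
3. For each $\lambda\in\{\varepsilon,2\varepsilon,\dots,2\}$:
   - Let $M$ be the largest power of two at most $\varepsilon k/(r\lambda)$, and let $p=\lambda M/k$. Split the pool into $M$ equal consecutive windows.
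   - To generate $Z_i$, choose a uniform window and label a sample $A$ of $V2^i$ points drawn from it with replacement. Set $Z_0=\phi_p(A)$, and $Z_i=\phi_p(A)-\phi_p(\text{first half of }A)$ for $i\ge1$.
   - A *trial* is the sum, over $i=0,\dots,I$, of the average of $(I+1)2^{I-i}$ independent copies of $Z_i$.
   - Let $\hat\Phi(\lambda)$ be the median of $C\log(1/\varepsilon)$ independent trials. Values of $\lambda$ with the same $M$ share their samples.
4. Return $\max_\lambda\{\hat\Phi(\lambda)-\lambda\}$.

**Theorem 4.2.** *Let $\varepsilon\le1/2$. For every $r$-connected family of dimension at most $d$, Algorithm 1 run at accuracy $\varepsilon/C$ is a $(k,\varepsilon)$-estimator. It draws $O(dk\log(2k)/\varepsilon^2)$ unlabeled points and requests*
$$O\!\left(\frac{d\,\min\{k,r/\varepsilon\}}{\varepsilon^2}\,\log^5\frac r\varepsilon\right)$$
*labels, all chosen before any label is seen.*

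The proof is in Appendix C. Together, the two theorems show that in the worst case, estimating the error is as hard as learning until $k$ reaches $r/\varepsilon$. Beyond that point it becomes no harder.

## 5 Piecewise Constant Functions

The family in Theorem 4.1 passes information between pieces through its transition rule. Step functions have no such rule, so neighbouring pieces interact only through the position of their common breakpoint. This weaker interaction still rules out the rate $\tilde O(\varepsilon^{-2})$.

**Theorem 5.1.** *Let $\mathcal H$ be the constant functions, with all transitions allowed. Consider either*

- *(a) the squared loss $(a-y)^2/4$, with $a\in[-1,1]$ and $y\in\{\pm1\}$; or*
- *(b) the zero-one loss $\mathbf 1\{a\ne y\}$, with real labels.*

*There are absolute constants $c,c'>0$ such that, for all $k\ge1$ and $\varepsilon\le1/200$, every $(k,\varepsilon)$-estimator satisfies*
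$$q\ \ge\ c'\,\frac{\min\{k,1/\varepsilon\}^{c}}{\varepsilon^2}.$$
*In case (b), this holds even when $Y$ is a deterministic function of $X$.*

We first construct a nested average that is hard to estimate. We then express it as the error of the best step function.

### 5.1 Hiding a Sign Across Scales

Fix an integer $L\ge2$, and set $\gamma=2^{-L-1}$ and $b=2^{16}/\gamma^2$. Let $\pi_-$ put mass $1/2$ at $0$ and mass $1/(4L)$ at each of $\pm2^{-j}$, for $j=1,\dots,L$. Let $\pi_+=(1+\varphi)\pi_-$, where
$$\varphi(\pm2^{-j})=\gamma2^j,\qquad \varphi(0)=-\frac\gamma L\sum_{j=1}^L2^j.$$
Then $|\varphi|\le1/2$, and $\pi_+$ is a probability distribution.

A node of level $0$ is a leaf. A node of level $i\ge1$ with sign $z$ has $b$ independent *groups*. Each group draws a bias $p\sim\pi_z$ and has $b$ children of level $i-1$, whose signs are independent with mean $p$. The root may have any number of groups that is at least $b$. Only leaves are queried.

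**Proposition 5.2.** *If all children of a node are sources of rate $\rho$, then the node is a source of rate $320\gamma^2\rho/L$.*

Give a leaf the value $U_0=\mathbf 1\{z=+1\}$. Write $\mathbb E[U_i\mid z]=\theta_i+z\Delta_i$, and define the value of a node of level $i+1$ by
$$U_{i+1}=\underset{\text{groups}}{\mathrm{average}}\ \max\Big\{\theta_i,\ \underset{\text{children in the group}}{\mathrm{average}}\,U_i\Big\}.\tag{1}$$
All values lie in $[0,1]$.

**Proposition 5.3.** *For every $i$, we have $\Delta_i\ge\frac12(\gamma/16)^i$ and $\mathrm{Var}(U_i\mid z)\le\Delta_i^2/128$.*

Each level multiplies the squared gap by at least a constant times $\gamma^2$. It multiplies the information per query by only a constant times $\gamma^2/L$. For large $L$, the problem therefore becomes harder at every level. Both propositions are proved in Appendix D.

### 5.2 Encoding the Tree with Breakpoints

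We arrange for many segmentations to be almost tied. In each group, a segmentation either follows the children or takes a bypass whose breakpoints are slightly shifted. Choosing the better option computes the maximum in (1).

**Proposition 5.4.** *Let $T\ge1$, $k\ge3b^{2T}$, $\alpha=10^{-3}4^{1-T}$ and*
$$0<\sigma\le\frac{\alpha^2}{120(T+1)b^{2T}}.\tag{2}$$
*For either loss, there is a tree with root at level $T$ and, for each assignment of its leaf signs, a distribution with $X$ uniform on $[0,k]$, such that the following hold.*

1. *For each $x$, the law of $Y$ given $X=x$ depends on at most one leaf. Each leaf is a source of rate $3\sigma^2/\alpha^2$.*
2. *There are numbers $a_0$ and $a_1\ge1/(864T)$, independent of the signs, with*
$$|\mathrm{OPT}_k-a_0+a_1\sigma U_T|\le6a_1\sigma^2.$$

We prove this in Appendix E and deduce Theorem 5.1 in Appendix F.

## 6 Discussion and future work

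We have determined, up to logarithms, the worst-case number of labels needed to estimate the error of the best piecewise model. We have also shown that the rate $\tilde O(\varepsilon^{-2})$ fails for step functions.

The exact exponent for step functions remains open. Our proof gives $c$ of order $10^{-8}$, so Theorem 5.1 is a qualitative separation. The family that attains the exponent three is built for that purpose, and we do not know whether an unconstrained family can attain it. Neither lower bound applies to binary classification by unions of intervals.

# Appendix

## A Helpful Lemmas

**Lemma A.1.** *Let $P_\pm$ be the transcript laws of a strategy under the two signs. Then $\mathbb E\beta^2\le\mathrm{KL}(P_-\|P_+)$.*

*If answers are independent given the sign and each query has KL divergence at most $a$, the source has rate $2a$. In particular, answers in $\{\pm1\}$ whose two means lie in $[-\frac12,\frac12]$ and differ by at most $s$ give rate $3s^2$.*

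*Proof.* In terms of densities,
$$\mathbb E\beta^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(P_-\|P_+).$$
The chain rule bounds the last term by $a\,\mathbb E_-\tau\le2a\,\mathbb E\tau$. For binary answers, bounding KL by $\chi^2$ gives $a\le4s^2/3$. ∎

**Lemma A.2.** *A strategy queries sources of rate $\rho$ that are independent given their signs $z_1,\dots,z_n$. Let $P_0$ be the law under independent uniform signs, and let $\beta_j$ be the posterior mean computed from the answers of source $j$ alone.*

1. *The transcript law given the signs has density $\prod_j(1+z_j\beta_j)$ with respect to $P_0$.*
2. *Under $P_0$, the process $S=\sum_j\beta_j$ is a martingale with steps of size at most $2$. At the stopping time, $\mathbb E_0S^2=\mathbb E_0\sum_j\beta_j^2\le\rho\,\mathbb E_0\tau$.*

*Proof.* The strategy's own probabilities cancel in likelihood ratios, and the remaining likelihood factorizes over sources. If source $j$ has likelihoods $l_\pm$, its factor is $2l_{z_j}/(l_++l_-)=1+z_j\beta_j$. This proves the first claim.

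The posterior under $P_0$ is therefore a product with means $\beta_j$. Hence $\beta_j$ and $\beta_i\beta_j$, for $i\ne j$, are martingales of mean zero. A query changes only one $\beta_j$. Finally, treating the other sources as internal randomness gives $\mathbb E_0\beta_j^2\le\rho\,\mathbb E_0\tau_j$, where $\tau_j$ counts the queries to source $j$. ∎

# Proofs for Section 4

## B Proof of Theorem 4.1

Set $w=\lfloor\min\{k/4,\ r/(100\varepsilon)\}\rfloor\ge1$, $n=dw$ and $\sigma=100\varepsilon\le1/2$.

**The code.** A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. A maximal binary linear code of distance greater than $n/10$ therefore has at least $2^{0.53n}$ words, and its dual $\mathcal C$ has at most $2^{0.47n}$. The balls around $\mathcal C$ do not cover the cube, so some coset $\mathcal C'$ is at distance greater than $n/10$ from $\mathcal C$.

We view both sets as subsets of $\{\pm1\}^n$. On each of them, every product of between $1$ and $n/10$ distinct coordinates has mean zero.

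**The distributions.** Let $X$ be uniform on $(0,k]$, let $Y\in\{\pm1\}$, and write $\mu(x)=\mathbb E[Y\mid X=x]$. On the first half of each block $(t-1,t]$, set $\mu=1$. Divide the second half into $d$ equal cells. Assign coordinates to cells periodically, so that any $w$ consecutive blocks contain each coordinate once. Given $v\in\{\pm1\}^n$, set $\mu=\sigma v_j$ on the cells of coordinate $j$.

We use the loss $(1-ay)/2$, so the risk of $g$ is $\frac12-\frac1{2k}\int g\mu$.

**The family.** For $t\le k$ and $u\in\mathcal C$, let $h_{t,u}$ vanish outside block $t$. Inside that block, it equals $1$ on the first half and $u_j$ on the cell of coordinate $j$. Add null members $o_1,\dots,o_{r-1}$, all equal to zero. The allowed transitions are:

- $h_{t,u}\to h_{t+1,u}$, at location $t$;
- any member $\to o_1$, then $o_i\to o_{i+1}$, and $o_{r-1}\to$ any member, at every location.

This family is $r$-connected. If a set is pseudo-shattered, some member differs from the zero function at all its points, so the set lies in one block. There are at most $2^d+1$ restrictions to a block, so the dimension is at most $d$.

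**The gap.** Each non-null piece contributes at most $(1+\sigma)/2$ to $\int g\mu$. If $v\in\mathcal C$, the total $k(1+\sigma)/2$ is attained.

Suppose $v\in\mathcal C'$, and consider a maximal run of $m$ non-null pieces. The run uses one codeword, and its inner pieces are whole blocks. Every $w$ consecutive inner pieces contain at least $n/10$ disagreements with $v$, each costing $\sigma/d$. The run therefore contributes at most
$$m\frac{1+\sigma}2-\frac\sigma{10}(m-w-1).$$
If there are $R\ge1$ runs, at least $(R-1)(r-1)$ pieces are null. Since $\sigma(w+1)/10\le(r-1)/2$ and $w+1\le k/2$,
$$\int g\mu\le\big(k-(R-1)(r-1)\big)\Big(\frac12+\frac{2\sigma}5\Big)+\frac{R\sigma(w+1)}{10}\le k\Big(\frac12+\frac{9\sigma}{20}\Big).$$
The final bound also holds if $R=0$. Thus $\mathrm{OPT}_k$ differs by at least $\sigma/40>2\varepsilon$ between $\mathcal C$ and $\mathcal C'$. The transcript laws of a $(k,\varepsilon)$-estimator, for $v$ uniform on these two sets, must be at total variation distance at least $1/3$.

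**Indistinguishability.** Each coordinate is a source of rate $12\sigma^2$ by Lemma A.1. Let $\Lambda$ be the density of either transcript law with respect to $P_0$. Expanding the product in Lemma A.2, on the event $\|\beta\|_1\le n/1000$ we have
$$|\Lambda-1|\le\sum_{m>n/10}\frac{\|\beta\|_1^m}{m!}\le\sum_{m\ge1}(e/100)^m<0.03.$$
Also $\mathbb E_0\|\beta\|_1^2\le12n\sigma^2q$. By Markov's inequality, each law is within total variation distance
$$\mathbb E_0(1-\Lambda)_+\le0.03+1.2\cdot10^7\sigma^2q/n$$
of $P_0$. The triangle inequality now gives $q\ge cn/\sigma^2$. ∎

## C Proof of Theorem 4.2

We use the following standard bound (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a $[0,1]$-valued class of pseudo-dimension at most $V$, and the empirical measure $P_m$ of $m$ independent samples,
$$\mathbb E\sup_f|P_mf-Pf|^2\le CV/m.\tag{3}$$
By Sauer's lemma, losses of functions with at most $s$ pieces give at most $(m+1)^{s}(em/d)^{ds}$ threshold patterns on $m\ge d$ points. Their pseudo-dimension is therefore at most $V_s$. This handles the case $k<2r/\varepsilon$.

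Assume $k\ge2r/\varepsilon$. Let $D(s)$ be the infimum of the average loss on the pool over admissible functions with at most $s$ pieces. By (3), $|D(k)-\mathrm{OPT}_k|\le\varepsilon$ with probability at least $0.9$. Condition on the pool and its labels, and define
$$\Phi(\lambda)=\min_{s\ge1}\{D(s)+\lambda s/k\}.$$
The minimum exists because connectivity makes $D$ constant for $s\ge1+rN$.

**Lemma C.1.** *We have $\Phi(\lambda)-\lambda\le D(k)$ for all $\lambda\ge0$. For some $\lambda\in[0,2]$, we also have $D(k)\le\Phi(\lambda)-\lambda+4r/k$.*

*Proof.* The first claim follows by taking $s=k$. For the second, let $-\lambda/k$ be the slope on $[k,k+1]$ of the lower convex envelope of $D$. The envelope equals $\Phi(\lambda)-\lambda\ge0$ at $k$. Since $\Phi(\lambda)\le1+\lambda/k$ and $k\ge2$, we get $\lambda\le2$.

There are integers $s_1\le k<s_2$ that both attain $\Phi(\lambda)$. Put $a=k-s_1-2r$. If $\lambda=0$ or $a\le0$, the claim follows from $D(k)\le D(s_1)$.

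Otherwise, take functions $g_1,g_2$ with losses arbitrarily close to $D(s_1),D(s_2)$. Since $\lambda>0$, they have exactly $s_1$ and $s_2$ pieces. The difference of their cumulative breakpoint counts goes from $0$ to $n=s_2-s_1$ in steps of size at most one. We can therefore cut the line into $n$ intervals, each containing one more breakpoint of $g_2$ than of $g_1$. We choose the cuts away from pool points and breakpoints.

Use $g_2$ on $a$ cyclically consecutive intervals and $g_1$ elsewhere. This needs at most two joins, which we place in intervals free of pool points. The result has at most $s_1+a+2r=k$ pieces. Averaging over the $n$ cyclic shifts gives
$$D(k)\le D(s_1)+\frac an\big(D(s_2)-D(s_1)\big)=D(s_1)-\frac{a\lambda}k=\Phi(\lambda)-\lambda+\frac{2r\lambda}k.\qquad∎$$

Since $\Phi$ is nondecreasing, rounding $\lambda$ up to the grid loses at most $\varepsilon$. The maximum of $\Phi(\lambda)-\lambda$ over the grid is therefore within $3\varepsilon$ of $D(k)$.

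**Windows.** Fix a grid point $\lambda$. Then $1\le M\le k\le N$ and $\varepsilon/(2r)<p\le\varepsilon/r$. Restricting a function to the windows $W_1,\dots,W_M$ adds at most $M$ pieces in total. Joining one function per window adds at most $rM$. Hence
$$\Big|\Phi(\lambda)-\frac1M\sum_j\phi_p(W_j)\Big|\le\frac{r\lambda M}k\le\varepsilon.$$

**Sampling.** A single piece has objective at most $1+p$, so only functions with at most $1+2r/\varepsilon$ pieces matter in $\phi_p$. By (3), a sample $A$ of size $V2^i$ from $W_j$ satisfies
$$\mathbb E\big(\phi_p(A)-\phi_p(W_j)\big)^2\le C2^{-i}.$$
Together with $|Z_0|\le2$, this gives $\mathbb EZ_i^2\le C2^{-i}$. The means of the $Z_i$ telescope. A trial thus has bias at most $C\varepsilon$ and variance at most $C2^{-I}\le C\varepsilon^2$.

By Chebyshev's inequality and the median bound, $|\hat\Phi(\lambda)-\Phi(\lambda)|\le C\varepsilon$ except with probability $\varepsilon/20$. A union bound over the $2/\varepsilon$ grid points shows that the output is within $C\varepsilon$ of $\mathrm{OPT}_k$ with probability at least $0.8$.

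A trial uses $(I+1)^2V2^I$ labels. There are $O(\log(1/\varepsilon))$ values of $M$ and $O(\log(1/\varepsilon))$ trials for each. Since $V=O((dr/\varepsilon)\log(r/\varepsilon))$, the stated bound follows. ∎

# Proofs for Section 5

## D Proofs of Propositions 5.2 and 5.3

### D.1 Proof of Proposition 5.2

Fix a strategy. For a group, let $\Lambda_p=\prod_m(1+p\beta_m)$, where the product runs over its children. Set $Z_\pm=\int\Lambda_p\,d\pi_\pm(p)$ and $R=Z_+/Z_-\in[\frac12,\frac32]$.

By Lemma A.2, $dP_+/dP_-$ is the product of $R$ over the groups. Each $R$ is itself a likelihood ratio, obtained by changing the prior of that group alone, so $\mathbb E_-R=1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\mathrm{KL}(P_-\|P_+)\le\sum_{\text{groups}}\mathbb E_-(R-1)^2.\tag{4}$$

Now fix a group, and let $\tau'$ count the queries to it. Let $P_0$ be the law in which this group has bias zero and all other groups use $\pi_-$. We treat the other groups as internal randomness. Then $dP_-/dP_0=Z_-\ge1/2$, and
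$$\mathbb E_-(R-1)^2=\mathbb E_0\big[(Z_+-Z_-)^2/Z_-\big].$$
Let $S=\sum_m\beta_m$ and $Q=\sum_m\beta_m^2$, and let $S^*$ be the maximum of $|S|$ over time. Lemma A.2 and Doob's inequality give
$$\mathbb E_0(S^*)^2\le4\,\mathbb E_0Q,\qquad \mathbb E_0Q\le\rho\,\mathbb E_0\tau'\le2\rho\,\mathbb E_-\tau'.\tag{5}$$

Put $\bar\Lambda_j=(\Lambda_{2^{-j}}+\Lambda_{-2^{-j}})/2$ and $E_j=\{S^*\ge2^j\}$. Then $Z_-=\frac12+\frac1{2L}\sum_j\bar\Lambda_j$ and $Z_+-Z_-=A+B$, where
$$A=\frac\gamma{2L}\sum_j2^j\bar\Lambda_j\mathbf 1_{E_j},\qquad B=\frac\gamma{2L}\sum_j2^j\big(\bar\Lambda_j\mathbf 1_{E_j^c}-1\big).$$

**Bounding $A$.** Always $\Lambda_p\le e^{pS}$. When $|S|$ first reaches $2^j$, it is at most $2^j+2$, so $\bar\Lambda_j\le e^2$ at that time. Since $\bar\Lambda_j$ is a $P_0$-martingale, optional stopping gives $\mathbb E_0[\bar\Lambda_j\mathbf 1_{E_j}]\le e^2P_0(E_j)$. By Cauchy–Schwarz and (5),
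$$\mathbb E_0\frac{A^2}{Z_-}\le\frac{\gamma^2}{2L}\sum_j4^j\,\mathbb E_0[\bar\Lambda_j\mathbf 1_{E_j}]\le\frac{e^2\gamma^2}{2L}\cdot\frac43\,\mathbb E_0(S^*)^2\le\frac{20\gamma^2}L\,\mathbb E_0Q.$$

**Bounding $B$.** Let $W^2=(S^*)^2+Q$. The inequalities $x-x^2\le\log(1+x)\le x$ give
$$e^{-4^{-j}Q}\le\bar\Lambda_j\le\cosh(2^{-j}S).$$
On $E_j^c$, it follows that $|\bar\Lambda_j-1|\le\min\{1,4^{-j}W^2\}$. On $E_j$, this minimum equals one. Therefore
$$|B|\le\frac\gamma{2L}\sum_j\min\{2^j,2^{-j}W^2\}\le\frac{2\gamma W}L,\qquad \mathbb E_0\frac{B^2}{Z_-}\le\frac{40\gamma^2}{L^2}\,\mathbb E_0Q.$$

Since $L\ge2$, these bounds and (5) yield $\mathbb E_-(R-1)^2\le160\gamma^2\rho\,\mathbb E_-\tau'/L$. Sum over groups in (4), use $\mathbb E_-\tau\le2\,\mathbb E\tau$, and apply Lemma A.1. ∎

### D.2 Proof of Proposition 5.3

At level zero, $\Delta_0=1/2$ and the conditional variance is zero. Assume the claim at level $i$.

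Given a group's bias $p$, the values of its children are independent. They have mean $\theta_i+p\Delta_i$ and second moment about $\theta_i$ at most $2\Delta_i^2$. The maximum in (1) therefore has conditional mean within $\Delta_i\sqrt{2/b}\le\gamma\Delta_i/128$ of $\theta_i+\Delta_i\max\{p,0\}$.

The mean of $\max\{p,0\}$ is larger under $\pi_+$ than under $\pi_-$ by exactly $\gamma/4$. Thus $2\Delta_{i+1}\ge\gamma\Delta_i(\frac14-\frac1{64})$, which gives $\Delta_{i+1}\ge\gamma\Delta_i/16$. There are at least $b$ independent groups, so
$$\mathrm{Var}(U_{i+1}\mid z)\le\frac{2\Delta_i^2}b=\frac{(\gamma\Delta_i/16)^2}{128}\le\frac{\Delta_{i+1}^2}{128}.\qquad∎$$

## E Proof of Proposition 5.4

### E.1 The Tree as a Longest Path

Define words using the letters $\mathsf O$ (neutral), $\mathsf D$ (data), $\mathsf E_i$ (entry) and $\mathsf E_i'$ (exit):
$$B_0=\mathsf D\,\mathsf O,\qquad G_i=\mathsf O\,\mathsf E_i\,(B_{i-1})^b\,\mathsf E_i'\,\mathsf O,\qquad B_i=(G_i)^b.$$
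Here $B_i$ represents a node and $G_i$ represents a group. All these words have even length, and
$$|B_i|/b^{2i}=2+4\sum_{j=1}^ib^{1-2j}\le3.$$

Write as many copies of $G_T$ as fit on the *sites* $0,1,\dots,k$, and fill the remainder with $\mathsf O$. These copies are the root's groups, and there are at least $b$ of them. The data sites are the leaves. No two are adjacent, and their number $w$ is at least $k/6$.

Each site has a vertex in *lane* $0$. Each copy of $G_i$ also has a vertex in lane $i$ at every site from its entry to its exit, inclusive. We call the first and last of these its *entry vertex* and *exit vertex*. Edges go from one site to the next and are of three kinds:

- within a lane;
- from lane $0$ to an entry vertex;
- from an exit vertex to lane $0$.

At a data site, the vertex in lane $0$ has the value of the leaf, and the vertex in lane $i\ge1$ has value $\theta_{i-1}$. All other vertices have value zero. A path either takes a group's entire lane or passes through its children. By induction and (1), the largest total value of a path from site $0$ to site $k$ is $wU_T$.

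In both constructions below, the conditional law of $Y$ is constant on each of finitely many cells. We may restrict breakpoints to cell boundaries. Indeed, for fixed predictions the risk is affine in a breakpoint's position within a cell. The breakpoint can therefore be moved, without increasing the risk, until it meets a boundary or another breakpoint.

### E.2 Zero-One Loss

Place the lane-$i$ vertex of site $t$ at $t+i/(10T)$. Each edge becomes an interval $I$ with $|I|\in[0.9,1.1]$. Let $\mathrm{val}(I)$ be the value of its right endpoint, and put $\kappa=1/(4(T+1))$.

Give each edge its own label $y_I>1$. This label has conditional probability zero outside $I$, and on $I$ it has conditional probability
$$\frac\kappa{|I|}\Big(\frac{1+|I|}2+\sigma\,\mathrm{val}(I)\Big)\in[0.9\kappa,1.1\kappa].$$
Taking the intervals half-open, at most $T+1$ of them contain any point. Spread the remaining probability, which exceeds $0.7$, uniformly over labels in $[0,1]$.

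A leaf affects only the lane-$0$ edge ending at it, where it moves probability $\kappa\sigma$. The $\chi^2$ divergence per query is at most $\sigma^2$. Lemma A.1 gives the first claim.

Now let $g$ have at most $k$ pieces, with breakpoints at multiples of $1/(10T)$. Ignore pieces that are almost surely wrong. A remaining piece $J$ with label $y_I$ is correct on mass at most
$$\kappa\Big(\frac{1+|I|}2+\sigma\,\mathrm{val}(I)-0.9|I\setminus J|\Big)=\kappa\Big(\frac{1+|I\cap J|}2+\sigma\,\mathrm{val}(I)-0.4|I\setminus J|\Big).$$
Define the *defect* as $\sum_J|I\setminus J|$ plus the length not covered by the sets $I\cap J$. Summing over pieces,
$$k\,(1-\text{risk of }g)\le\kappa\Big(k+\sigma\sum_J\mathrm{val}(I)-0.4\cdot\text{defect}\Big).$$

Consider the span of one of the root's groups. If it contains no defect, the edges used there tile it and so form a path. Otherwise it contains defect at least $1/(10T)$. The value collected there is at most its number of cells, which is at most $30Tb^{2T}$. By (2), the penalty exceeds $\sigma$ times this value.

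The right side is therefore at most $\kappa(k+\sigma wU_T)$, and a best path attains this. Hence
$$\mathrm{OPT}_k=1-\kappa-(\kappa w/k)\,\sigma U_T,$$
which proves the second claim.

### E.3 Squared Loss

**Geometry.** We assign a pair $(u,v)$ of positive numbers to each vertex. A vertex at site $t$ is drawn at
$$\text{position }\ t+\frac{v-u}{2(u+v)},\qquad\text{height }\ (-1)^tf,\qquad\text{where } f=\frac{uv}{u+v}.$$
Let $F$ interpolate all these points linearly, and set $\mathbb E[Y\mid X=x]=F'(x)/6$.

The *gain* of a piece $[s,s']$ is $(F(s')-F(s))^2/(s'-s)$. Fitting the mean on each piece gives
$$\mathrm{OPT}_k=\frac14-\frac\Gamma{144k},\tag{6}$$
where $\Gamma$ is the largest total gain of a segmentation into at most $k$ pieces. We may take its breakpoints to be vertices.

For a piece from $(u,v)$ to $(u',v')$, define its *cost* as $fv+f'u'$ minus its gain. Suppose the two sites are consecutive, and put $a=u/(u+v)$ and $a'=v'/(u'+v')$. The piece has length $a+a'$, and $F$ changes along it by $av+a'u'$ in absolute value. Consequently
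$$\text{cost}=\frac{aa'}{a+a'}\,(v-u')^2.\tag{7}$$
The two ends of the domain will have pair $(1,1)$, and $fu+fv=uv$. So every segmentation with $m$ pieces satisfies
$$\text{total gain}=m+\sum_{\text{breakpoints}}(uv-1)-\sum_{\text{pieces}}\text{cost}.\tag{8}$$

**The pairs.** Vertices in lane $0$ get $(1,1)$. For $i\ge1$, let $\alpha_i=4^{i-1}\alpha\le10^{-3}$ and $s_i=1+\alpha_i$. From entry to exit, lane $i$ gets
$$(e_i,s_i),\ \ (s_i,1/s_i),\ (1/s_i,s_i),\ \dots,\ (s_i,1/s_i),\ (1/s_i,s_i),\ \ (s_i,e_i).$$
This is possible because the number of sites between entry and exit is even.

Choose $e_i\in[1/s_i,\ 1/s_i+\alpha_i^2]$ so that the *bonus* $\psi_i=e_is_i-1$ equals the cost (7) from $(1,1)$ to $(e_i,s_i)$. Throughout this range, that cost lies in $(0,0.26\alpha_i^2]$, while the bonus rises from $0$ to more than $\alpha_i^2$. So $e_i$ exists by continuity. By symmetry, the cost from $(s_i,e_i)$ to $(1,1)$ is also $\psi_i$.

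Finally, multiply the pair of each data vertex by $\sqrt{1+\sigma\cdot\text{value}}$. This preserves its position and makes $uv-1=\sigma\cdot\text{value}$.

**Basic estimates.** In lane $i\ge1$, the two coordinates lie on opposite sides of $1$, at distance between $0.9\alpha_i$ and $1.1\alpha_i$ from it. The vertex is thus at distance between $0.44\alpha_i$ and $0.56\alpha_i$ from its site, and $|f-\frac12|\le0.55\alpha_i$. In lane $0$, the vertex lies at its site and its coordinates are within $\sigma$ of $1$.

Two vertices at one site, in lanes $i>j$, are therefore at least $0.3\alpha_i$ apart, and their heights differ by at most $0.7\alpha_i$. Between consecutive sites, the slope has magnitude at most $1.01$. Hence $|F'|\le3$, and the conditional mean lies in $[-\frac12,\frac12]$. The coefficient in (7) lies in $[0.24,0.26]$.

Flipping a leaf changes one height by at most $\sigma/4$. This changes the conditional mean by at most $\sigma/\alpha$, and only on the two adjoining cells. No cell adjoins two leaves. Lemma A.1 gives the first claim.

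**Reduced costs.** Subtract $\psi_i$ from the cost of each piece that ends at an entry vertex of lane $i$. Do the same for each piece that starts at an exit vertex of lane $i$. Then (8) becomes
$$\text{total gain}=m+\sigma\sum_{\text{breakpoints}}\text{value}-\sum_{\text{pieces}}\text{reduced cost}.\tag{9}$$
There are three kinds of piece.

*Case 1: the piece is an edge.* Entry and exit edges have reduced cost zero. Within a lane, $v=u'$ before the data vertices are rescaled, so the reduced cost lies in $[0,\sigma^2]$.

*Case 2: its sites are consecutive, but it is not an edge.* Its endpoints lie in different lanes. If the higher lane is $i$, then (7) is at least $0.24(0.9-1.1/4)^2\alpha_i^2\ge0.09\alpha_i^2$.

The site before an entry of lane $j$ is neutral and carries only lane $0$ and lanes above $j$. The same holds for the site after an exit. So at most one bonus $\psi_j$ is subtracted, and it has $j<i$. Since $\psi_j\le0.26\alpha_i^2/16$, the reduced cost is at least $\alpha^2/20$.

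*Case 3: its sites are equal or at least two apart.* If the sites have the same parity, the gain is at most $0.02$. Otherwise they are at least three apart, and the gain is at most $0.34$. Since $fv+f'u'\ge0.99$, the reduced cost exceeds $1/2$.

**The optimum.** Applying (9) to a best path gives $\Gamma\ge k+\sigma wU_T-k\sigma^2$.

For an arbitrary segmentation, call one of the root's groups *spoiled* if a piece that is not an edge has an endpoint at one of its sites. In an unspoiled group, the breakpoints either form a path through the whole group or are absent. A spoiled group contributes value at most $3(T+1)b^{2T}$.

Each non-edge spoils at most two groups and has reduced cost at least $\alpha^2/20$. By (2), this cost is at least $\sigma$ times the value collected in those groups. Since $m\le k$, equation (9) gives $\Gamma\le k+\sigma wU_T$.

Substituting into (6) proves the second claim, with $a_0=\frac14-\frac1{144}$ and $a_1=w/(144k)\ge1/864$. ∎

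## F Proof of Theorem 5.1

Take $L=2^{22}$, so that $\gamma$ and $b$ are absolute constants. Let $K=\min\{k,1/\varepsilon\}$. For $T\ge1$, put
$$\delta=\tfrac12(\gamma/16)^T,\qquad \sigma=4000\,T\varepsilon/\delta.$$
There is an absolute constant $A>1$ such that $K\ge A^T$ implies $k\ge3b^{2T}$, condition (2), and $\sigma\le\delta/24$.

Suppose $K\ge A$, and take the largest $T$ with $A^T\le K$. Give the root a uniform sign $z$, generate the tree, and apply Proposition 5.4. An estimate within $\varepsilon$ of $\mathrm{OPT}_k$ determines $U_T$ to within
$$864\,T\varepsilon/\sigma+6\sigma<\delta/2\le\Delta_T/2.$$
By Proposition 5.3 and Chebyshev's inequality, $U_T$ is within $\Delta_T/2$ of $\theta_T+z\Delta_T$ except with probability at most $1/32$. Comparing the estimate of $U_T$ with $\theta_T$ therefore recovers $z$ with probability at least $2/3-1/32>0.6$. This forces $\mathbb E|\beta|\ge0.2$, so $\mathbb E\beta^2\ge0.04$.

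By Proposition 5.2, the root has rate $3\sigma^2\alpha^{-2}(320\gamma^2/L)^T$. Hence, for absolute constants $c_1,c_2>0$,
$$q\ \ge\ \frac{c_1}{T^2\varepsilon^2}\Big(\frac L{256\cdot16\cdot320}\Big)^T=\frac{c_1\,(3.2)^T}{T^2\varepsilon^2}\ \ge\ \frac{c_2\,2^T}{\varepsilon^2}.$$
Since $2^{T+1}\ge K^{1/\log_2A}$, the theorem follows with $c=1/\log_2A$.

If $K<A$, it suffices to prove $q=\Omega(\varepsilon^{-2})$. Take $Y\in\{\pm1\}$ independent of $X$, with mean $1/4$ or $1/4+20\varepsilon$. For either loss the two optimal risks differ by more than $2\varepsilon$, and Lemma A.1 applies.

It remains to make the labels deterministic in case (b). Divide every cell into many equal subcells, and give each subcell one independent label from its conditional law. A query to the resulting function can be simulated with at most one label request.

Only finitely many labels have positive probability, and every other label almost surely occupies a single subcell. By the law of large numbers, uniformly over intervals, the function's distance to the $k$-piece class converges in probability to $\mathrm{OPT}_k$ as the subcells shrink. The inequalities above have slack in both accuracy and success probability, so the same lower bound holds. ∎
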